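# Variance-Sensitive Generalization Bounds in the Presence of Outliers: a Minimax Study of Pairwise Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pairwise learning the empirical risk is a $U$-statistic, whose fluctuations are driven by the variance $\zeta$ of its first Hoeffding projection. This variance can be far smaller than the risk $L$, even for a 0-1 loss. For a class of VC dimension $V$, a bounded loss and a proportion $\varepsilon$ of outliers in Huber's model, we construct a rule whose excess risk is, with probability $1-\delta$, at most of order
$$\sqrt{\zeta\Delta}+\Delta+\varepsilon,\qquad \Delta=\frac1n\left(V\log\Big(e+\frac{L}{\zeta+V/n}\Big)+\log\frac1\delta\right).$$
No margin condition is needed, and $L,\zeta,\varepsilon$ are unknown to the learner. The rate is minimax, logarithm included, whenever $\zeta\ge L\min(L,V/n)$. It is never worse than the optimal rate of agnostic classification, and can be polynomially better. Against fully adversarial outliers, a majority of three rules attains it up to an additive $(V/n)\log(e+n/V)$.

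## 1 Introduction

Ranking and similarity learning evaluate a decision rule on pairs of observations. Each observation takes part in many pairs, with two consequences. A corrupted record damages many terms of the empirical risk. On the other hand, errors that are evenly spread over the observations average out faster than in classification. This article determines the accuracy that results from both effects.

Let $Z=(X,Y)$ and $Z'$ be independent with law $P$. A *rule* is a map $f\colon\mathcal X^2\to\{-1,+1\}$. Its loss and risk are
$$\ell_f(z,z')=c\big(f(x,x'),z,z'\big),\qquad \mathcal R(f)=\mathbb E\,\ell_f(Z,Z').$$
Ranking corresponds to $c(a,z,z')=\mathbf 1\{a(y-y')\le0\}$.

**Assumption 1.** The class of rules $\mathcal G$ has VC dimension at most $V$, with $V\ge1$, and $0\le c(\pm1,Z,Z')\le M$ almost surely.

The bound on $c$ concerns inliers only. We clip $c$ to $[0,M]$, which changes no risk, and rescale so that $M=1$.

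**Assumption 2.** The sample $Z_1,\dots,Z_n$, $n\ge2$, differs from an i.i.d. sample of law $P$ in at most $n_{\mathsf O}=\varepsilon n$ positions. These positions and the new values may depend on the whole sample.

**Remark 1.** We also consider *Huber's model* (Huber, 1964), in which the sample is i.i.d. from $(1-\varepsilon)P+\varepsilon P_{\mathsf O}$ for an arbitrary law $P_{\mathsf O}$.

Throughout, $\delta\le1/e$, and we write
$$t=\log(1/\delta),\qquad v=V/n,\qquad \Delta_0=(V+t)/n.$$

Our starting point is Theorem 1 of Laforgue, Staerman and Clémençon (2021). It concerns the minimizer of a Median-of-$U$-statistics (MoU) with $\lceil\alpha n\rceil$ blocks, where $2\varepsilon<\alpha<1$. For $t\ge4\alpha n$, it states that with probability at least $1-\delta$,
$$\mathcal R(\hat g_{\rm MoU})-\min_{\mathcal G}\mathcal R\le8\sqrt2\,\sqrt{\frac{\alpha}{\alpha-2\varepsilon}}\,\sqrt{\frac{V(1+\log n)+t}{n}}.\tag{1}$$
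Because of the constraint on $t$, the right-hand side is at least $32\sqrt\varepsilon$. It also ignores how well the best rule performs.

Our bounds depend on two features of a fixed comparator $g^*\in\mathcal G$, for instance a risk minimizer:
$$L=\mathcal R(g^*),\qquad \zeta=\mathrm{Var}\Big(\mathbb E\big[\tfrac12\ell_{g^*}(Z,Z')+\tfrac12\ell_{g^*}(Z',Z)\,\big|\,Z\big]\Big).$$
One always has $\zeta\le L$. In classification the variance of the loss is $L(1-L)$, so it carries no extra information. With pairs, $\zeta$ can be of order $L^2$ or smaller. Set
$$\Lambda=\log\Big(e+\frac L{\zeta+v}\Big),\qquad \Delta=\frac{V\Lambda+t}n.\tag{2}$$
The table compares our guarantees with (1) and with those that follow from other known results.

| Procedure | Excess risk, up to constants | Outliers |
|---|---|---|
| MoU minimizer, bound (1) | $\sqrt{(V\log n+t)/n}+\sqrt\varepsilon$ | arbitrary values |
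| Minimizer of the clipped empirical risk | $\sqrt{\Delta_0}+\varepsilon$ | Assumption 2 |
| Mathiasen et al. (2026), run on disjoint pairs | $\sqrt{L\Delta_0}+\Delta_0+\varepsilon$ | Huber |
| **Theorem 1** | $\sqrt{\zeta\Delta}+\Delta+\varepsilon+v\log(e+1/v)$ | Assumption 2 |
| **Theorem 2** | $\sqrt{\zeta\Delta}+\Delta+\varepsilon$ | Huber |

Section 2 establishes the concentration bounds. Section 3 presents the learning procedure, its guarantees and the lower bound. The longer proofs are in Appendix A.

**Related Works.** Clémençon, Lugosi and Vayatis (2008) obtained the rate $\sqrt{\Delta_0}$ for pairwise empirical risk minimization. They also obtained faster rates under a margin-type condition on the projections of all excess losses. We assume no such condition, and those results are not comparable with ours. Joly and Lugosi (2016) studied robust estimation of degenerate $U$-statistics. For ordinary means, Oliveira and Resende (2023) gave uniform bounds with optimal dependence on $\varepsilon$, and de Juan and Mazuelas (2025) showed that Median-of-Means is suboptimal for light tails.

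In binary classification, Hanneke, Larsen and Zhivotovskiy (2024) proved that learners confined to the class lose a factor $\sqrt{\log(1/L)}$. Mathiasen, Qian and Zhivotovskiy (2026) attained the optimal rate $\sqrt{L\Delta_0}+\Delta_0$. Their learner is a subroutine in Theorem 2.

Variance penalization is due to Maurer and Pontil (2009); see also Duchi and Namkoong (2019), and Peel, Anthoine and Ralaivola (2010) for empirical Bernstein bounds on $U$-statistics. Over a VC class, such analyses multiply the variance by $V\log n$ or a similar factor, so they do not recover the optimal classification rate. Our contribution is to identify the correct factor $V\Lambda$.

Several of our devices have precedents. Correcting an empirical minimizer in a second step recalls Audibert's (2007) star algorithm. Majority votes were used to remove logarithms by Simon (2015) and Hanneke (2016). Running a learner on all candidate labelings comes from Hopkins et al. (2022). Our lower bound adapts the sparse construction of Massart and Nédélec (2006).

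## 2 Concentration of Pairwise Risk Estimates under Contamination

The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. The usual measurability conditions are assumed. The *trace* of a rule on a finite set is its restriction to that set.

For a kernel $\phi\colon\mathcal Z^2\to[-1,1]$, let $\bar\phi$ be its symmetrization, and set
$$\mathbf P\phi=\mathbb E\,\phi(Z,Z'),\qquad U\phi=\frac1{n(n-1)}\sum_{i\ne j}\phi(Z_i,Z_j).$$
Let $\sigma(\phi)$ be the standard deviation of $\phi_1(Z)=\mathbb E[\bar\phi(Z,Z')\mid Z]$, so that $\zeta=\sigma^2(\ell_{g^*})$. With $N=\lfloor n/2\rfloor$, let $\hat\sigma(\phi)$ be the empirical standard deviation, normalized by $1/N$, of the numbers
$$\frac1N\sum_{j=N+1}^{2N}\bar\phi(Z_i,Z_j),\qquad i\le N.$$
Both $\sigma$ and $\hat\sigma$ are seminorms. Bounding squares by absolute values gives
$$\sigma^2(\phi)\le\mathbf P|\phi|,\qquad \hat\sigma^2(\phi)\le3\,U|\phi|.\tag{3}$$

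### 2.1 Two Bounds for Clean Samples

The following lemmas are standard in substance. Proofs are included for completeness.

**Lemma 1.** Let the sample be i.i.d., $|\phi|\le1$ and $x\ge1$. With probability at least $1-e^{-x}$,
$$|U\phi-\mathbf P\phi|\lesssim\sigma(\phi)\sqrt{x/n}+x/n,\qquad|\hat\sigma(\phi)-\sigma(\phi)|\lesssim\sqrt{x/n}.$$

**Lemma 2.** Let $\xi_1,\dots,\xi_{2N}$ be i.i.d. with law $Q$, and let $Q_N$ be the empirical law of the first $N$. Let $\Phi$ be a class of $[0,1]$-valued functions, and let $\Pi$ be the expected number of distinct vectors $(\phi(\xi_i))_{i\le2N}$. With probability at least $1-2e^{-x}$, for all $\phi\in\Phi$,
$$\max\big(Q\phi-2Q_N\phi,\ Q_N\phi-2Q\phi\big)\le\frac{4(\log\Pi+x)}N.$$
If $Q=P\otimes P$ and $N=\lfloor n/2\rfloor$, the same holds with $Q_N$ replaced by the $U$-statistic of an i.i.d. sample.

### 2.2 A Uniform Bound

Let $\mathsf y(z,z')$ be a sign minimizing $c(\cdot,z,z')$, and let $w=|c(+1,\cdot)-c(-1,\cdot)|$. Up to a term that does not depend on $f$, the loss $\ell_f$ equals $w\mathbf 1\{f\ne\mathsf y\}$. Fix a class of rules $\mathcal F$ and a reference $f_0\in\mathcal F$, and define
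$$d(f,f')=\mathbf P|\ell_f-\ell_{f'}|=\mathbf P\big(w\mathbf 1\{f\ne f'\}\big),$$
$$d_0(f,f')=\mathbf P\big(w\mathbf 1\{f_0\ne\mathsf y,\ f\ne f'\}\big),\qquad r=\mathbf P\big(w\mathbf 1\{f_0\ne\mathsf y\}\big).$$

At scale $u$, a VC class has entropy at most of order $V\log(e+1/u)$ for $d$, but only $V\log(e+r/u)$ for $d_0$. Deviations are governed by $d$. The key observation is that $d$ can greatly exceed $d_0$ only if a majority vote clearly improves one of the two rules. To measure this improvement, set
$$\gamma(f)=\sup_m\Big\{\mathbf P(\ell_f-\ell_m)_+-16\,\mathbf P(\ell_m-\ell_f)_+\Big\}\ge0,$$
where $m$ ranges over the majorities $\mathrm{Maj}(f,f',f'')$ with $f',f''\in\mathcal F$.

**Proposition 1.** For all $f,f'\in\mathcal F$,
$$d(f,f')\le\gamma(f)+\gamma(f')+17\,d_0(f,f').$$

*Proof.* The rule $m=\mathrm{Maj}(f,f',f_0)$ differs from $f$ exactly on $B=\{f\ne f'=f_0\}$, where it equals $f_0$. Hence $|\ell_f-\ell_m|=w\mathbf 1_B$ and $(\ell_m-\ell_f)_+=w\mathbf 1_B\mathbf 1\{f_0\ne\mathsf y\}$. By definition of $\gamma$,
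$$\mathbf P(w\mathbf 1_B)\le\gamma(f)+17\,\mathbf P\big(w\mathbf 1_B\mathbf 1\{f_0\ne\mathsf y\}\big).$$
Exchange $f$ and $f'$ and add the two inequalities. The two sets $B$ partition $\{f\ne f'\}$. ∎

The next assumption fixes a resolution $D$ below which the geometry of $\mathcal F$ is ignored.

**Assumption 3.** The class $\mathcal F$, the rule $f_0$ and the number $D>0$ are nonrandom and satisfy:

1. $\varepsilon\le D$ and $V\log(e+r/D)+t\lesssim nD$.
2. $\mathcal F$ has at most $e^{CnD}$ traces on any $n$ points of $\mathcal X^2$.
3. For each $u\ge D$, $\mathcal F$ can be partitioned into at most $(e+r/u)^{CV}$ cells of $d_0$-diameter at most $Cu$.

For $s\ge0$, define the penalty
$$\mathrm{pen}(f;s)=\inf_{j=1,2,\dots}\big(\hat\sigma(\ell_f)+2^{-j}\sqrt s\big)\sqrt{\frac{jV+t}n}.$$
Let $\Phi$ consist of the kernels $\ell_f$, $|\ell_f-\ell_{f'}|$, $(\ell_f-\ell_m)_+$ and $(\ell_m-\ell_f)_+$, where $f,f',f''\in\mathcal F$ and $m=\mathrm{Maj}(f,f',f'')$.

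**Proposition 2.** Suppose Assumptions 1, 2 and 3 hold. With probability at least $1-\delta/4$, for all $\phi\in\Phi$ and $f\in\mathcal F$,
$$\mathbf P\phi\le2U\phi+CD,\qquad U\phi\le2\mathbf P\phi+CD,\tag{4}$$
$$|\hat\sigma(\ell_f)-\sigma(\ell_f)|\le C\sqrt D,\tag{5}$$
$$\mathcal R(f)\le U\ell_f+C\,\mathrm{pen}(f;r)+\gamma(f)/4+CD.\tag{6}$$

The proof, in Appendix A.3, chains along the partitions of Assumption 3. Each cell is represented by a rule with nearly the smallest value of $\gamma$, and Proposition 1 turns closeness for $d_0$ into closeness for $d$.

**About the term $\gamma(f)$.** This term need not be small. However, the risk of $f$ can be lowered by the same amount through a majority vote. Finding that vote requires only the multiplicative bounds (4).

## 3 Minimax Guarantees for Pairwise Learning under Contamination

This suggests a two-step procedure, in which $\kappa$ is a sufficiently large absolute constant.

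> **Algorithm 1. Penalize, then correct.**
>
> **Input:** the sample, a class $\mathcal F$, a number $\hat r\ge0$, and $V,\delta$.
>
> 1. Choose $\hat g\in\mathcal F$ minimizing $U\ell_f+\kappa\,\mathrm{pen}(f;\hat r)$.
> 2. Among the rules $m=\mathrm{Maj}(\hat g,f',f'')$ with $f',f''\in\mathcal F$, return a maximizer $\hat f$ of
> $$G(m)=U(\ell_{\hat g}-\ell_m)_+-4\,U(\ell_m-\ell_{\hat g})_+.$$

Both criteria take finitely many values, so both optima exist.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with $\mathcal F=\mathcal G$ and $\hat r=\min_{g\in\mathcal G}U\ell_g$. For every fixed $g^*\in\mathcal G$, with probability at least $1-\delta$,
$$\mathcal R(\hat f)-\mathcal R(g^*)\le C\Big(\sqrt{\zeta\Delta}+\Delta+\varepsilon+\frac Vn\log\big(e+\frac nV\big)\Big).$$

In Huber's model the last term can be removed, by first replacing $\mathcal G$ with a finite list of rules built from half of the data.

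**Theorem 2.** Suppose Assumption 1 holds and the sample follows Huber's model. There is a randomized procedure, using only the sample, $\mathcal G$, $V$, the loss and $\delta$, with the following property. For every fixed $g^*\in\mathcal G$, with probability at least $1-\delta$, its output satisfies
$$\mathcal R(\hat f)-\mathcal R(g^*)\le C\big(\sqrt{\zeta\Delta}+\Delta+\varepsilon\big).$$

The next result shows that this rate cannot be improved.

**Theorem 3.** There is an absolute constant $c_0>0$ such that, for every $V\ge1$, some class $\mathcal G$ of VC dimension $V$ and some symmetric $\{0,1\}$-valued loss have the following property. Let
$$n\ge2,\qquad\delta\le1/20,\qquad\varepsilon\le1/2,\qquad L\min(L,v)\le\zeta\le L\le1,$$
and define $\Delta$ by (2). For every learner, and in either contamination model, there are a law $P$ and a contamination such that:

- a risk minimizer $g^*\in\mathcal G$ satisfies $\mathcal R(g^*)\le L$ and $\sigma^2(\ell_{g^*})\le\zeta$;
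- with probability greater than $\delta$,
$$\mathcal R(\hat f)-\mathcal R(g^*)\ge c_0\min\big(1,\ \sqrt{\zeta\Delta}+\Delta+\varepsilon\big).$$

The learner may be randomized and may return a rule outside $\mathcal G$.

**About the rate.** Let $D_L=(V\log(e+L/v)+t)/n$. From $e+L/v\le e^\Lambda(1+\zeta/v)$ and $\log(1+s)\le\sqrt s$, we get
$$\Delta\le D_L\le\Delta+\sqrt{\zeta\Delta}.\tag{7}$$
Differentiation shows that $\zeta\Delta$ is nondecreasing in $L$ and in $\zeta$. The rate is therefore equivalent to the monotone quantity $\sqrt{\zeta\Delta}+D_L+\varepsilon$. Hence Theorem 2 matches Theorem 3 over the whole family of laws considered there.

By (7), Theorem 1 also matches Theorem 3 when $L\ge v^{1-a}$ for a fixed $a\in(0,1]$, with constants depending on $a$. The same is true when $n_{\mathsf O}\ge V\log(e+n/V)$.

**Comparison with earlier bounds.** Monotonicity and $\zeta\le L$ give $\zeta\Delta\lesssim L\Delta_0$, so Theorem 2 always recovers the optimal classification rate. Theorem 1 always gives at most $C(\sqrt{\Delta_0}+\varepsilon)$, since excess risks never exceed 1. Even in this worst case, it removes the factor $\log n$ from (1), replaces $\sqrt\varepsilon$ by $\varepsilon$, and lifts the constraint $t\ge4\alpha n$. It also needs no bound on $\varepsilon$ as input.

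**A ranking example.** Let $Y=s(X)+\eta\xi$, where $s(X)$ has a density bounded by 1 and $|\xi|\le1$. The perturbation $\xi$ may depend on $X$ in any way. Suppose $\mathcal G$ contains $g^*(x,x')=\mathrm{sign}(s(x)-s(x'))$.

A pair is misranked by $g^*$ only if $|s(X)-s(X')|\le2\eta$. Thus $L\le4\eta$ and $\zeta\le16\eta^2$. Take $V,\delta$ fixed, $\eta=n^{-1/2}$, and at most $\log n$ outliers. Theorem 1 bounds $\mathcal R(\hat f)-\mathcal R(g^*)$ by $O(\log n/n)$. The classification rate gives $O(n^{-3/4})$, and (1) gives $O(\sqrt{\log n/n})$.

## 4 Conclusion

The minimax excess risk of pairwise learning with outliers is $\sqrt{\zeta\Delta}+\Delta+\varepsilon$ over a range of parameters that includes all $L^2\le\zeta\le L$. This holds throughout that range in Huber's model, and against adversarial outliers unless the problem is nearly noiseless.

Logarithmic gaps remain in two cases: when $\zeta<L\min(L,V/n)$, and when a few adversarial outliers affect a nearly noiseless problem. The lower bound is a worst case over bounded losses, so a particular loss may allow a smaller logarithm. We have not optimized the constants, and we make no claim of computational efficiency.

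## A Technical Proofs

We call an event *likely* if it has probability at least $1-\delta/100$. Since $t\ge1$, requiring this level instead of $1-\delta$ affects only absolute constants. Each proof intersects fewer than twenty likely events.

### A.1 Proof of Lemma 1

Let $\xi_i=\phi_1(Z_i)-\mathbf P\phi$. Hoeffding's decomposition reads
$$U\phi-\mathbf P\phi=\frac2n\sum_i\xi_i+U\psi,$$
where $\psi$ is symmetric, completely degenerate and bounded by 4. Bernstein's inequality controls the sum. For such kernels, Arcones and Giné (1993) prove $\mathbb P(|U\psi|>s)\le Ce^{-ns/C}$. This gives the first claim.

For the second claim, condition on $Z_1,\dots,Z_N$. The vector with coordinates $\frac1N\sum_{j=N+1}^{2N}\bar\phi(Z_i,Z_j)-\phi_1(Z_i)$ is an average of $N$ independent centered vectors, each of normalized Euclidean norm at most 2. Its expected norm is at most $2/\sqrt N$. By the bounded differences inequality, its norm is at most $C\sqrt{x/n}$ with the required probability.

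It remains to treat the empirical standard deviation of $\xi_1,\dots,\xi_N$. By Hoeffding's inequality, it differs from $(\frac1N\sum\xi_i^2)^{1/2}$ by at most $|\frac1N\sum\xi_i|\lesssim\sqrt{x/n}$. Finally, Bernstein's inequality gives
$$\Big|\frac1N\sum_{i\le N}\xi_i^2-\sigma^2(\phi)\Big|\lesssim\sigma(\phi)\sqrt{x/n}+x/n,$$
so the two square roots differ by at most $C\sqrt{x/n}$. ∎

### A.2 Proof of Lemma 2

For $a,b\in[0,1]$,
$$\tfrac12\big(e^{a/4-b/2}+e^{b/4-a/2}\big)\le1,$$
because the left side is convex and the inequality holds at the four vertices. We claim that
$$\mathbb E\sup_{\phi\in\Phi}\exp\Big(\tfrac N4(Q\phi-2Q_N\phi)\Big)\le\Pi.$$
By Jensen's inequality, we may replace $Q\phi$ by the mean over $\xi_{N+1},\dots,\xi_{2N}$. Swap each $\xi_i$ with $\xi_{N+i}$ independently with probability $1/2$, which preserves the joint law. Given the $2N$ points, bound the supremum by a sum over distinct vectors. By the inequality above, each term has mean at most 1 over the swaps. This proves the claim.

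The same argument applies with $Q$ and $Q_N$ exchanged, and Markov's inequality concludes. The statistic $U$ is the average, over permutations of the sample, of the means over $N$ disjoint pairs. By convexity it obeys the same exponential bounds. ∎

### A.3 Proof of Proposition 2

**Removing the outliers.** For a $[0,1]$-valued kernel, the outliers change $U\phi$ by at most $2\varepsilon$. They alter at most $n_{\mathsf O}N$ of the $N^2$ entries that define $\hat\sigma(\phi)$, and hence change it by at most $\sqrt{n_{\mathsf O}/N}\le\sqrt{3\varepsilon}$. As $\varepsilon\le D$, it suffices to prove (4), (5) and inequality (9) below for the clean sample.

**Proof of (4) and (5).** On a finite set of pairs, the values of a kernel in $\Phi$ are determined by its type and the traces of three rules. So $\log\Pi\lesssim nD$, and Lemma 2 shows that (4) is likely.

The version of Lemma 2 for $N$ independent pairs holds with positive probability. Fix one realization for which it holds, and keep one rule per trace on that realization. This gives a nonrandom set $\mathcal N\subset\mathcal F$ and a map $\nu\colon\mathcal F\to\mathcal N$ such that
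$$\log|\mathcal N|\lesssim nD,\qquad d(f,\nu f)\lesssim D.$$
On the event (4), we also have $U|\ell_f-\ell_{\nu f}|\lesssim D$. By Lemma 1 and a union bound, it is likely that (5) holds on $\mathcal N$. By (3), it then holds on $\mathcal F$.

**The chain.** Let $u_k=4^{-k}r$ and $x_k=kV+t$. Let $J$ be the smallest $k\ge1$ with $u_k\le D$. Item 1 of Assumption 3 gives $x_J\lesssim nD$.

For $k\le J$, take the partition of item 3 at scale $\max(u_k,D)$. It has at most $e^{CkV}$ cells. In each cell, select a rule whose value of $\gamma$ is within $D$ of the infimum over the cell. Let $\pi_kf$ be the rule selected in the cell of $f$, and write $\bar\gamma=\gamma(f)+D$. Then $\gamma(\pi_kf)\le\bar\gamma$, and Proposition 1 gives
$$d(f,\pi_kf)\lesssim\bar\gamma+u_k.\tag{8}$$

All these choices are nonrandom. We apply the first bound of Lemma 1 to two families:

- for each $k\le J$, the kernels $\ell_{\pi_kf}$ and, if $k\ge2$, $\ell_{\pi_kf}-\ell_{\pi_{k-1}f}$, with $x=Cx_k$;
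- the kernels $\ell_{\nu f}-\ell_{\pi_kf}$ for $k\le J$, with $x=CnD$.

The first family has at most $e^{CkV}$ members at level $k$, and the second has at most $e^{CnD}$ members. If the constants in $x$ are large enough, it is likely that all these bounds hold together.

Fix $f\in\mathcal F$ and $j\le J$. Let $k$ be the smallest index with $k\ge j$ and $u_k\le\bar\gamma$, so that $k\le J$. Write
$$\ell_f=\ell_{\pi_jf}+\sum_{i=j+1}^k(\ell_{\pi_if}-\ell_{\pi_{i-1}f})+(\ell_{\nu f}-\ell_{\pi_kf})+(\ell_f-\ell_{\nu f}).$$
We bound $\mathbf P-U$ on each piece, using (3) and (8).

- The first piece contributes at most $C\big(\sigma(\ell_f)+\sqrt{\bar\gamma+u_j}\big)\sqrt{x_j/n}+CD$.
- For $j<i\le k$, we have $4u_i>\bar\gamma\ge D\gtrsim x_i/n$. The $i$-th increment therefore contributes at most $C\sqrt{u_ix_i/n}$. Since $x_i\le(1+i-j)x_j$, these contributions sum to at most $C\sqrt{u_jx_j/n}$.
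- The third piece contributes at most $C\sqrt{\bar\gamma D}$, because $d(\nu f,\pi_kf)\lesssim\bar\gamma$ and $D\le\bar\gamma$.
- The last piece contributes at most $CD$.

Altogether,
$$\mathcal R(f)-U\ell_f\lesssim\big(\sigma(\ell_f)+2^{-j}\sqrt r\big)\sqrt{x_j/n}+\sqrt{\bar\gamma D}.\tag{9}$$

**Proof of (6).** Return to the contaminated sample. By (5) and $x_j\lesssim nD$, we may replace $\sigma$ by $\hat\sigma$ in (9). For $j=J$ we may also drop $2^{-J}\sqrt r$, which is at most $\sqrt D$. The inequality at $J$ then implies the one at every $j>J$. Take the infimum over $j$, and use $C\sqrt{\bar\gamma D}\le\gamma(f)/4+C'D$. ∎

### A.4 Proof of Theorem 1

The following lemma serves for both upper bounds.

**Lemma 3.** Suppose Assumptions 1, 2 and 3 hold, $\Delta\lesssim D$, and some nonrandom $f^*\in\mathcal F$ satisfies
$$\mathcal R(f^*)+d(f^*,g^*)/3\le L+CD.\tag{10}$$
Then, with probability at least $1-\delta/2$, inequality (4) holds, and every input $\hat r$ such that
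$$r\lesssim\hat r+D,\qquad\hat r\lesssim L+D\tag{11}$$
leads Algorithm 1 to an output with $\mathcal R(\hat f)-L\lesssim\sqrt{\zeta\Delta}+D$.

*Proof.* Work on the event of Proposition 2. For a candidate $m$ in step 2, let $p=\mathbf P(\ell_{\hat g}-\ell_m)_+$ and $q=\mathbf P(\ell_m-\ell_{\hat g})_+$. By (4),
$$\tfrac12(p-16q)-CD\le G(m)\le2(p-q)+CD.$$
The left inequality gives $G(\hat f)\ge\gamma(\hat g)/2-CD$. Since $p-q=\mathcal R(\hat g)-\mathcal R(m)$, the right inequality at $m=\hat f$ yields
$$\mathcal R(\hat f)\le\mathcal R(\hat g)-\gamma(\hat g)/4+CD.\tag{12}$$

For all $j\ge1$, we have $2^{-j}\sqrt{(jV+t)/n}\lesssim\sqrt D$. Thus (11) implies $\mathrm{pen}(f;r)\lesssim\mathrm{pen}(f;\hat r)+D$. Combine (12) with (6) at $f=\hat g$. The terms in $\gamma(\hat g)$ cancel, so for $\kappa$ large enough,
$$\mathcal R(\hat f)\le U\ell_{\hat g}+\kappa\,\mathrm{pen}(\hat g;\hat r)+CD\le U\ell_{f^*}+\kappa\,\mathrm{pen}(f^*;\hat r)+CD.$$

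By Lemma 1 and $\varepsilon\le D$, it is likely that
$$U\ell_{f^*}\le\mathcal R(f^*)+C\sigma(\ell_{f^*})\sqrt{t/n}+CD.$$
In the penalty, take $j=\lceil\Lambda\rceil$. Then $(jV+t)/n\le2\Delta$ and $4^{-j}L\le\zeta+v$. With (5) and (11), this gives
$$\mathrm{pen}(f^*;\hat r)\lesssim\big(\sigma(\ell_{f^*})+\sqrt\zeta\big)\sqrt\Delta+D.$$
By (3), $\sigma(\ell_{f^*})\le\sqrt\zeta+\sqrt{d(f^*,g^*)}$. Finally,
$$C\sqrt{d(f^*,g^*)\Delta}\le d(f^*,g^*)/3+C'\Delta,$$
and (10) concludes. ∎

To prove Theorem 1, take $\mathcal F=\mathcal G$, $f^*=g^*$ and
$$D=\varepsilon+\frac{V\log(e+n/V)+t}n.$$
Let $f_0\in\mathcal G$ satisfy $\mathcal R(f_0)\le\inf_{\mathcal G}\mathcal R+D$.

Item 1 of Assumption 3 holds because $r\le1$ and $D\ge v$. Item 2 is Sauer's lemma. For item 3 we use Haussler's (1995) bound: under a measure of mass $r$, a class of sets of VC dimension at most $V$ has a $u$-cover of size at most $e(V+1)(2er/u)^V$ for $u\le r$. One cell suffices when $u>r$.

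Finally, $r\le\mathcal R(f_0)$, and (4) gives $\inf_{\mathcal G}\mathcal R\le2\hat r+CD$ and $\hat r\le2L+CD$. So (11) holds, and Lemma 3 applies. ∎

### A.5 Proof of Theorem 2

We first treat $\varepsilon=0$, with $D=D_L$. We may assume $n\ge16$, since otherwise the bound is trivial.

We use the following consequence of Theorem 1 of Mathiasen, Qian and Zhivotovskiy (2026).

> For each binary class of VC dimension at most $V$, there is a learner $\mathsf A$ with the following property. Given $N$ i.i.d. examples and any $x\ge1$, with probability at least $1-e^{-x}$ its error is at most $C\big(e^*+(V+x)/N\big)$, where $e^*$ is the least error in the class.

**Reduction to classification examples.** Reserve half of the sample for Algorithm 1. From the other half, form four batches of $N=\lfloor n/16\rfloor$ disjoint pairs. Turn each pair $(z,z')$ into the example $((x,x'),\mathsf y(z,z'))$ with probability $w(z,z')$. Otherwise turn it into a dummy example, on which all classifiers are defined to be correct.

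Let $Q$ be the law of an example, and let $E_f$ be the set of examples on which $f$ errs. We identify a subset of $\mathcal X^2$ with the set of examples lying over it. Then
$$Q(E_f)\le\mathcal R(f),\qquad\mathbf P(\ell_f-\ell_{f'})_+=Q(E_f\setminus E_{f'}).$$
Each step below is conditional on the earlier ones, and $Q_N$ refers to the current batch. Counts of fixed sets are controlled by Lemma 2 with $\Pi=1$.

**Batches 1 and 2: a reference rule.** Let $f_0$ be the output of $\mathsf A$ for the class $\mathcal G$ on batch 1. Put $E=E_{f_0}$, so that $r=Q(E)$. On batch 2, compute $\hat r=Q_N(E)+\Delta_0$. It is likely that
$$r\lesssim\hat r\lesssim L+\Delta_0.$$
This gives (11) and item 1 of Assumption 3. It also gives
$$V\log(e+N\hat r/V)\lesssim nD.\tag{13}$$

**Batch 3: a list of regions.** Let $B_g=\{g\ne f_0\}$. These sets form a class of VC dimension at most $V$. Mark each example independently with probability $\Delta_0/\hat r\le1$. For each $g\in\mathcal G$, relabel the batch as follows:

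- examples in $E\cap B_g$ receive the label "in";
- marked non-dummy examples outside $E$ receive the label "out";
- all other examples become the dummy.

Run $\mathsf A$ for the class $\{B_{g'}:g'\in\mathcal G\}$ on this relabeled batch. Let $A_g\subset\mathcal X^2$ be the region it labels "in", and set $\mathcal A=\{A_g:g\in\mathcal G\}$.

The region $A_g$ depends on $g$ only through its trace on the examples in $E$. It is likely that there are at most $CN\hat r$ such examples. Sauer's lemma and (13) then give $\log|\mathcal A|\lesssim nD$.

Suppose for now that $Q(E_{g^*})\le3r$. The batch relabeled according to the fixed rule $g^*$ is i.i.d. For its law, the error of $B_{g^*}$ is
$$\frac{\Delta_0}{\hat r}\,Q(B_{g^*}\setminus E)\le\frac{\Delta_0}{\hat r}\,Q(E_{g^*})\lesssim\Delta_0.$$
So it is likely that $A^*=A_{g^*}$ has error at most $C\Delta_0$. Separating the two kinds of error, and using $Q(E)\lesssim\hat r$, we obtain
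$$Q\big((E\cap B_{g^*})\setminus A^*\big)\lesssim\Delta_0,\qquad Q(A^*)\lesssim\hat r.\tag{14}$$

**Batch 4: a list of rules.** For a large absolute constant $C_1$, call $(g,A)\in\mathcal G\times\mathcal A$ *admissible* if
$$Q_N(A)\le C_1\hat r,\qquad Q_N\big((E\cap B_g)\setminus A\big)\le C_1\Delta_0.$$
For each $A$, keep one admissible $g$ per trace on the examples in $A$. Let $g_A$ equal $g$ on $A$ and $f_0$ elsewhere. Let $\mathcal F$ consist of $f_0$ and the kept rules $g_A$. By Sauer's lemma and (13), $\log|\mathcal F|\lesssim nD$. This is item 2 of Assumption 3.

Next, consider a set of probability $\mu\lesssim\hat r$, and $2N$ independent examples. By Sauer's lemma, the expected number of traces of $\mathcal G$ on the examples falling in this set is at most
$$\sum_{i\le V}\binom{2N}i\mu^i\le\big(e\max(1,2N\mu/V)\big)^V\le e^{CnD}.\tag{15}$$
Apply Lemma 2 to the sets $(E\cap B_g)\setminus A$, using (15) for $E$ and the bound on $|\mathcal A|$. It is likely that every admissible pair satisfies
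$$d_0(g_A,g)=Q\big((E\cap B_g)\setminus A\big)\lesssim D.$$
For $u\ge D$, partition $\mathcal G$ by Haussler's bound. Put each $g_A$ in the cell of $g$, and put $f_0$ in a cell of its own. This proves item 3.

**A good rule in the list.** For any rule $f^*$, let $p_+=Q(E_{f^*}\setminus E_{g^*})$ and $p_-=Q(E_{g^*}\setminus E_{f^*})$. Then
$$\mathcal R(f^*)-L+d(f^*,g^*)/3=\tfrac23(2p_+-p_-).$$
If $Q(E_{g^*})>3r$, take $f^*=f_0$. Then $p_+\le r$ and $p_-\ge2r$, so (10) holds.

Otherwise, by (14), it is likely that $(g^*,A^*)$ is admissible. Let $g$ be its kept representative, and take $f^*=g_{A^*}$. Apply Lemma 2 and (15) to the sets $A^*\cap\{g'\ne g^*\}$, $g'\in\mathcal G$. Since $g$ and $g^*$ agree on the examples in $A^*$, it is likely that $Q(A^*\cap\{g\ne g^*\})\lesssim D$. Hence
$$p_+\le Q\big(A^*\cap\{g\ne g^*\}\big)+Q\big((E\cap B_{g^*})\setminus A^*\big)\lesssim D,$$
and (10) holds again.

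Now run Algorithm 1 with $\mathcal F$ and $\hat r$ on the reserved half. That half is independent of the construction, and halving $n$ changes only constants. Lemma 3 and (7) give, with probability at least $1-\delta$,
$$\mathcal R(\hat f)-L\lesssim\sqrt{\zeta\Delta}+D_L\lesssim\sqrt{\zeta\Delta}+\Delta.\tag{16}$$

**Adding the outliers.** Apply (16) to $\widetilde P=(1-\varepsilon)P+\varepsilon P_{\mathsf O}$. Risks under $P$ and $\widetilde P$ differ by at most $2\varepsilon$, and the first projections of $\ell_{g^*}$ differ pointwise by at most $\varepsilon$. Under $\widetilde P$, the parameters of $g^*$ are therefore at most
$$L'=L+2\varepsilon,\qquad\zeta'=2\zeta+4\varepsilon.$$
The middle expression in (16) is monotone, so we may evaluate it at $(L',\zeta')$. Since $L'/(\zeta'+v)\le L/(\zeta+v)+1/2$, the corresponding $\Delta'$ is at most $C\Delta$. The excess risk under $P$ is thus at most
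$$C\big(\sqrt{(\zeta+\varepsilon)\Delta}+\Delta\big)+4\varepsilon\lesssim\sqrt{\zeta\Delta}+\Delta+\varepsilon.\qquad∎$$

### A.6 Proof of Theorem 3

**The class and the loss.** Let $\mathcal X=\{0,1,2,\dots\}$, and call the positive integers *cells*. For a set $S$ of at most $V$ cells, let $g_S(x,x')=+1$ exactly when $\{x,x'\}=\{0,j\}$ for some $j\in S$. These rules form a class of VC dimension $V$.

A label is a triple $(u_-,u_+,s)\in[0,1]^3$. The loss is zero unless exactly one of $x,x'$ is $0$. In that case,
$$c(\pm1,z,z')=\mathbf 1\{(s+s')\bmod1<u_\pm\},$$
where $u_\pm$ belongs to the observation with nonzero feature.

In all laws below, $P(X=0)=1/2$, and $s$ is uniform and independent of the other coordinates. Observations with $X=0$ have $u_\pm=0$. Any unassigned mass goes to an extra cell with $u_\pm=0$. For $g\in\mathcal G$, let $W$ have the law of $u_{g(X,0)}$ given $X\ne0$. Direct computation gives
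$$\mathcal R(g)=\mathbb EW/2,\qquad\sigma^2(\ell_g)=\mathrm{Var}(W)/8.$$

In each construction, some $g^*\in\mathcal G$ picks the better sign in every cell. Let $e_j\in\{0,\frac12,1\}$ be the fraction of the two pairs $(j,0),(0,j)$ on which $\hat f\ne g^*$. Then
$$\mathcal R(\hat f)-\mathcal R(g^*)=\sum_jP(X=j)\,\big|\mathbb E[u_+-u_-\mid X=j]\big|\,e_j.\tag{17}$$
We prove a lower bound for each term of the rate. A failure probability obtained under a prior holds for at least one law in its support.

**The terms $v$, $t/n$ and $\varepsilon$.** Give $J$ cells mass $p/J$ each. In each cell, $(u_-,u_+)$ is constant and equal to $(0,1)$ or $(1,0)$, chosen by independent fair coins. The rule $g^*$ has zero risk and zero variance. If cell $j$ is not observed, then $e_j\ge1/2$ with conditional probability at least $1/2$.

- Take $J=V$ and $p=\min(1,v)/2$. Each cell is unobserved with probability at least $1/2$. So the fraction of cells with $e_j\ge1/2$ has mean at least $1/4$, and is at least $1/8$ with probability at least $1/7$. The excess risk is then at least $p/16$.
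- Take $J=1$ and $p=\min(1,t/n)/4$. The cell is unobserved with probability at least $e^{-2np}\ge\sqrt\delta$. The excess risk is at least $p/2$ with probability at least $\sqrt\delta/2>\delta$.
- Take $J=1$ and $p=\varepsilon/4$. Replace each observation independently, with probability $p/(1+p)$, by a point of the cell with reversed costs. This is allowed in Huber's model, and the observed law does not depend on the coin. So the excess risk is at least $p/2$ with probability at least $1/2$. Under Assumption 2, cancel all replacements if there are more than $\varepsilon n$. By Markov's inequality, this costs probability at most $1/4$.

**The term $\sqrt{\zeta t/n}$.** We may assume $\zeta\ge t/n$. Use one cell of mass $p=\zeta/2$, and set $\beta=\frac12\sqrt{t/(n\zeta)}$. Let $(u_-,u_+)$ equal $(1,0)$ with probability $(1\pm\beta)/2$, and $(0,1)$ otherwise. The risk and variance of $g^*$ are at most $\zeta\le L$.

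The two sample laws have Kullback–Leibler divergence at most $3np\beta^2\le t/2$. By the Bretagnolle–Huber inequality, under one of them $e_1\ge1/2$ with probability at least $\sqrt\delta/4>\delta$. The excess risk is then at least $p\beta/2=\frac18\sqrt{\zeta t/n}$.

**The terms involving $\Lambda$.** Take $V$ groups of $T\ge16$ cells, each cell of mass $1/(2VT)$. In each group, choose one *special* cell uniformly and independently. Let $\lambda\le1/4$ and $\beta\le1$, and set $u_-=\lambda$ in all these cells. Let $u_+$ be Bernoulli, with mean $\lambda(1-\beta)$ in special cells and $\lambda(1+\beta)$ in the others. The rule $g^*$ selects the special cells. Using $\mathrm{Var}(W)\le\mathbb E(W-\lambda)^2$,
$$\mathcal R(g^*)\le\lambda/2,\qquad\sigma^2(\ell_{g^*})\le\frac{\lambda(1-\beta)+\lambda^2}{8T}.\tag{18}$$

Fix a group and condition on the special cells of the other groups. Compare each of the $T$ possible sample laws with the one in which this group has no special cell. The Bernoulli divergence is bounded by the $\chi^2$ divergence, which is at most $8\lambda\beta^2$. So each sample divergence is at most $4n\lambda\beta^2/(VT)$. Suppose that
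$$\lambda\beta^2/T\le(v\log T)/16.\tag{19}$$
By Fano's inequality, the special cell can then be identified with probability at most $(\frac14\log T+\log2)/\log T\le1/2$.

If $\sum e_j<1$ over the group, the special cell is the unique cell of the group on which $\hat f$ predicts $+1$ most often, so it is identified. Each group therefore has $\sum e_j\ge1$ with probability at least $1/2$. Hence, with probability at least $1/3$, this happens in at least a quarter of the groups. By (17), we then have
$$\mathcal R(\hat f)-\mathcal R(g^*)\ge\frac{\lambda\beta}{8T}.\tag{20}$$

It remains to choose the parameters.

- If $\zeta\ge v\Lambda$, take $\lambda=L/4$, $T=\lceil16L/\zeta\rceil$ and $\beta=\sqrt{v\Lambda/\zeta}$. Then $\zeta/68\le\lambda/T\le\zeta/64$ and $\log T\ge\Lambda$. So (19) holds, and (18) gives the constraints on $g^*$. The bound (20) is of order $\sqrt{\zeta v\Lambda}\ge v\Lambda$.
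- If $\zeta<v\Lambda$ and $L\ge256v$, take $\beta=1$, $T=\lceil\sqrt{L/v}\rceil$ and $\lambda=(vT\log T)/16$. Then (19) holds. Since $T^2\le4L/v$ and $\log^2T\le T$, we have $\lambda\le L/4$ and $\lambda^2/T\le Lv\le\zeta$. The bound (20) equals $(v\log T)/128$, which is at least of order $v\Lambda\ge\sqrt{\zeta v\Lambda}$.
- If $\zeta<v\Lambda$ and $L<256v$, then $\sqrt{\zeta v\Lambda}+v\Lambda\lesssim v$. This term has already been treated.

Finally,
$$\sqrt{\zeta\Delta}+\Delta+\varepsilon\le\big(\sqrt{\zeta v\Lambda}+v\Lambda\big)+\sqrt{\zeta t/n}+t/n+\varepsilon.$$
Choosing the construction that corresponds to the largest term proves the theorem. ∎
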